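# Logarithmically Many Tasks Suffice for the Multi-task Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-task Lasso selects one set of features for many regression problems. Safe screening rules reduce its number of features. We show that its number of *tasks* can also be reduced, without any assumption on the data. For every design with $p$ features, every response matrix and every regularization parameter, $O(\epsilon^{-2}\log(p/\epsilon)+\log^3(p/\epsilon))$ random mixtures of the tasks are enough to solve the full problem within a factor $1+\epsilon$. Each mixture enters one ordinary Lasso, and a single ridge regression then fits all the tasks. A polylogarithmic number of mixtures also gives a small duality gap, hence a Gap Safe rule. We prove that $\Omega(\epsilon^{-2}\log p)$ mixtures are necessary, even if they are chosen adaptively. The obvious method fails: running the multi-task Lasso on the mixtures preserves the optimal value, but can require $\Omega(\sqrt p)$ of them to select usable features.

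## 1. Introduction

Regression problems that share a design often share their relevant features too. The multi-task Lasso (Argyriou et al., 2008; Obozinski et al., 2010) exploits this through an $\ell_1/\ell_2$ penalty. Its size has three dimensions: $n$ observations, $p$ features and $q$ tasks. The *Gap Safe* rules of Ndiaye et al. (2017) use the duality gap to discard features, and related rules discard observations in other models (Shibagaki et al., 2016). The tasks, however, are all carried through every iteration and every screening test.

This work determines how many tasks are really needed to solve the problem.

Since the objective is invariant under rotations of the tasks, a singular value decomposition reduces their number to the rank of the response matrix (Malioutov et al., 2005). For noisy data this rank is $\min(n,q)$. Another approach replaces the tasks by a few random linear combinations, which we call *mixtures*. Mishali and Eldar (2008) proposed it for noiseless recovery of sufficiently sparse signals. It is also common in A-optimal design (Haber et al., 2008; Alexanderian et al., 2014), which in its Bayesian form is equivalent to the multi-task Lasso (Sagnol and Pauwels, 2019). To our knowledge, the guarantees available for arbitrary designs need a number of mixtures that is polynomial either in the dimensions or in the ratio of the data norms to the regularization parameter (see Section 5.3).

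We remove both dependences. Our results are the following:

- the multi-task Lasso reduces to polylogarithmically many ordinary Lasso problems, for every design and every regularization parameter (Theorem 3),
- the reduction also provides a dual certificate, hence a screening rule that is safe for the full problem (Corollary 9),
- the number of mixtures needed for a factor $1+\epsilon$ is $\Theta(\epsilon^{-2}\log p)$ when $p^{-1/4}\le\epsilon\le1/\log p$ (Theorems 3 and 10),
- the multi-task Lasso fitted to the mixtures can need exponentially more of them than our method (Theorem 12).

The main idea is that a *dual* point survives the mixing of tasks, even when the selected features do not. A dual point of the full problem gives one for each mixture, with constraints relaxed by a factor of order $\sqrt{\log p}$. This allows us to learn feature weights that are correct up to a small missing part. We then learn the missing part in the same way, and show that it shrinks geometrically.

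Section 2 fixes notation. Section 3 presents the main theorem and the algorithm, which is analyzed in Section 4. Section 5 contains the negative results and compares other strategies. Section 6 treats related estimators.

## 2. Notation and Background on Optimization

We write $[p]=\{1,\dots,p\}$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. For a positive definite matrix $K$, we set $\|\Theta\|_K^2=\langle\Theta,K\Theta\rangle$. For $d\in\mathbb R_+^p$, we set $|d|=\sum_jd_j$. Inequalities between vectors are coordinate-wise.

The design $X\in\mathbb R^{n\times p}$ has columns $X_j$. The responses form a non-zero matrix $Y\in\mathbb R^{n\times q}$, and $\lambda>0$. The multi-task Lasso and its dual are

$$P^\star=\min_{B\in\mathbb R^{p\times q}}P_\lambda(B),\qquad P_\lambda(B)=\tfrac12\|Y-XB\|^2+\lambda\sum_{j=1}^p\|B_{j,:}\|,\tag{1}$$

$$\hat\Theta=\arg\max_{\Theta\in\Delta_X}D_\lambda(\Theta),\qquad D_\lambda(\Theta)=\lambda\langle\Theta,Y\rangle-\tfrac{\lambda^2}{2}\|\Theta\|^2,\tag{2}$$

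where $\Delta_X=\{\Theta\in\mathbb R^{n\times q}:\max_j\|X_j^\top\Theta\|\le1\}$. Strong duality gives $D_\lambda(\hat\Theta)=P^\star$, and we write $\mathrm{Gap}_\lambda(B,\Theta)=P_\lambda(B)-D_\lambda(\Theta)$. The *equicorrelation set* $\{j:\|X_j^\top\hat\Theta\|=1\}$ contains the indices of the non-zero rows of every solution.

**Proposition 1 (Gap Safe Rule)** *(Ndiaye et al., 2017, Theorem 6 and Section 5.5) Let $B\in\mathbb R^{p\times q}$, $\Theta\in\Delta_X$ and $r=\sqrt{2\,\mathrm{Gap}_\lambda(B,\Theta)}/\lambda$. Then $\|\Theta-\hat\Theta\|\le r$. If $\|X_j^\top\Theta\|+r\|X_j\|<1$, row $j$ of every solution is zero.*

We use the classical variational form of (1) (Argyriou et al., 2008; Bach et al., 2012). For weights $d\in\mathbb R_+^p$, define

$$K_d=\lambda I+X\,\mathrm{diag}(d)X^\top,\qquad\Theta(d)=K_d^{-1}Y,\qquad B(d)=\mathrm{diag}(d)X^\top\Theta(d),$$

so that $Y-XB(d)=\lambda\Theta(d)$. The *ridge value* is $V(d)=\langle Y,K_d^{-1}Y\rangle=\|\Theta(d)\|_{K_d}^2$. It satisfies

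$$Q_d(\Theta):=2\langle\Theta,Y\rangle-\lambda\|\Theta\|^2-\sum_jd_j\|X_j^\top\Theta\|^2=V(d)-\|\Theta-\Theta(d)\|_{K_d}^2,\tag{3}$$

$$V(d)=\min_B\ \frac1\lambda\|Y-XB\|^2+\sum_j\frac{\|B_{j,:}\|^2}{d_j}.\tag{4}$$

Here $0/0=0$, and the minimum is attained at the ridge estimator $B(d)$. Note that $Q_0=2D_\lambda/\lambda$.

Let $J(d)=V(d)+|d|$. Since $2x\le x^2/d_j+d_j$, with equality at $d_j=x$, we have

$$P_\lambda(B(d))\le\tfrac\lambda2J(d),\qquad J^\star:=\min_{d\ge0}J(d)=\tfrac2\lambda P^\star.\tag{5}$$

So it is enough to find good weights. Comparing $K_{d'}$ with $tK_d$ also gives

$$t\ge1\ \text{ and }\ d'\le td\quad\Longrightarrow\quad V(d)\le tV(d').\tag{6}$$

**Definition 2 (Regular Mixtures)** *Let $\nu\ge2$. A $\nu$-regular mixture is a vector $y=Yg$, where $g\in\mathbb R^q$ is random, $\mathbb E\,gg^\top=I$, and $\mathbb E\exp((v^\top g)^2/\nu)\le2$ for every unit vector $v$.*

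A standard Gaussian $g$ gives $\nu=8/3$. Let $M\neq0$ be positive semi-definite and $Z=g^\top Mg/\operatorname{tr}M$. Jensen's inequality in an eigenbasis of $M$ gives $\mathbb Ee^{Z/\nu}\le2$. Hence

$$\mathbb EZ=1,\qquad\mathbb EZ^2\le2\nu^2,\qquad\mathbb P(Z>t)\le2e^{-t/\nu}.\tag{7}$$

## 3. Task Reduction Framework

**Theorem 3 (Task Reduction)** *Let $\epsilon\in(0,1]$ and $\Lambda=\log(2p/\epsilon)$. There is an algorithm that receives $X$, $\lambda$ and $k$ independent $\nu$-regular mixtures, solves $k$ ordinary Lasso problems of size $n\times p$, and returns weights $d$. For every $X$, $Y$ and $\lambda$, each of the following guarantees can be obtained with probability at least $9/10$.*

*(a) With $k=O(\epsilon^{-2}\Lambda+\Lambda^3)$,*

$$P_\lambda(B(d))\le\tfrac\lambda2J(d)\le(1+\epsilon)P^\star.$$

*(b) With $k=O(\epsilon^{-4}\Lambda+\epsilon^{-2}\Lambda^4)$,*

$$\mathrm{Gap}_\lambda\big(B(d),\Theta(d)/s(d)\big)\le\epsilon P^\star,\qquad\text{where }s(d)=\max\big(1,\max_j\|X_j^\top\Theta(d)\|\big).$$

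*The implied constants depend only on $\nu$.*

The dual point in (b) is the usual rescaled residual. The algorithm sees $Y$ only through the mixtures. The full matrix is needed once afterwards, to evaluate $B(d)$.

### 3.1 Clipped Ridge Values

The partial derivatives $\partial_jV(d)=-\|X_j^\top\Theta(d)\|^2$ can be estimated from a mixture. However, they can be very large, which forces stochastic gradient methods to take tiny steps. We therefore cap them. For a *price* $L>0$, define the *clipped value*

$$V_L(d)=\max\big\{Q_d(\Theta):\ \max_j\|X_j^\top\Theta\|^2\le L\big\}.$$

It is convex and non-increasing in $d$, and non-decreasing in $L$. Moreover $V_L\le V$ and $V_1(0)=J^\star$.

**Lemma 4 (Completions)** *For all $d\ge0$ and $L>0$,*

$$V_L(d)=\min_{u\ge0}\ V(d+u)+L|u|.\tag{8}$$

*If $u$ is a minimizer, the maximum defining $V_L(d)$ is attained at $\Theta(d+u)$.*

**Proof** For a feasible $\Theta$ and any $u\ge0$, we have $Q_d(\Theta)\le Q_{d+u}(\Theta)+L|u|\le V(d+u)+L|u|$. The last expression is coercive in $u$, so it has a minimizer. The optimality conditions read $\|X_j^\top\Theta(d+u)\|^2\le L$, with equality when $u_j>0$. Thus $\Theta(d+u)$ is feasible and makes both inequalities tight. ∎

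We call the minimizer of least Euclidean norm the *completion* of $d$ at price $L$. It is the weight that $d$ is missing, and it satisfies $L|u|\le V_L(d)$. Completions appear only in the analysis.

### 3.2 The Single-task Step

Let $y\in\mathbb R^n$, $K\succ0$ and $a>0$. Consider the maximization of

$$\phi(\theta)=2\theta^\top y-\|\theta\|_K^2\qquad\text{over}\qquad\mathcal C=\{\theta\in\mathbb R^n:\|X^\top\theta\|_\infty\le a\}.\tag{9}$$

Up to a factor 2, this is the dual of the ordinary Lasso

$$\min_{\beta\in\mathbb R^p}\ \tfrac12\|K^{-1/2}y-K^{-1/2}X\beta\|^2+a\|\beta\|_1,$$

and the solutions are linked by $\theta^\star=K^{-1}(y-X\beta^\star)$. Any Lasso solver that stops on the duality gap returns a point $\check\theta\in\mathcal C$ with $\phi(\check\theta)\ge\phi(\theta^\star)-\zeta$, for a prescribed accuracy $\zeta$.

The strong concavity behind Proposition 1 gives $\phi(\theta)+\|\theta-\theta^\star\|_K^2\le\phi(\theta^\star)$ on $\mathcal C$. In particular $\|\check\theta-\theta^\star\|_K^2\le\zeta$, so $\frac12\|\theta-\check\theta\|_K^2\le\|\theta-\theta^\star\|_K^2+\zeta$. Therefore

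$$\forall\theta\in\mathcal C,\qquad\phi(\theta)+\tfrac12\|\theta-\check\theta\|_K^2\le\phi(\check\theta)+2\zeta.\tag{10}$$

### 3.3 Outline of the Algorithm

The algorithm takes an accuracy $\epsilon\in(0,1]$, a growth rate $\rho$ for the prices, and a crude estimate $\check J$ of $J^\star$, which Section 4.3 provides. We assume that, for a known $N$,

$$N\ge\max(64,\ \nu,\ 4p/\epsilon),\qquad J^\star/N\le\check J\le J^\star,\qquad N^{-2}\le\rho\le1.\tag{11}$$

We set $c=64\nu\log N$ and $S=\lceil9\log_2N\rceil$, so that $S\le N$. There are two levels:

- **Outer loop** (Algorithm 1): raise the price geometrically, and at each price add weight to the current vector.
- **Stage** (Algorithm 2): learn the weight to add by exponentiated gradient updates (Kivinen and Warmuth, 1997), with one Lasso per mixture.

---

**Algorithm 1** Task reduction

**Input:** $X$, $\lambda$, $\epsilon$, $\rho$, $N$, $\check J$

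1. Set $d_0=(\check J/N)\mathbf 1$ and $L_i=(1+\rho)^i$.
2. Set $\alpha_0=\min(\epsilon,\rho)/4$, and $\alpha_i=\rho/4$ for $i\ge1$.
3. For $i=0,\dots,S-1$, set $d_{i+1}=d_i+\mathrm{Stage}(d_i,L_i,\alpha_i)$.

**Output:** $d_S$

---

**Algorithm 2** $\mathrm{Stage}(d,L,\alpha)$

1. Set $\tau=1+\frac\alpha2$, $\ \eta=\min\big(\frac{\alpha}{40\nu^2},\frac1{16c}\big)$, $\ T=\big\lceil\frac{32\log N}{\alpha\eta}\big\rceil$ and $w_1=\frac{\check J}{LN^{13}}\mathbf 1$.
2. For $t=1,\dots,T$:
   - take a new mixture $y_t=Yg_t$, and set $K_t=K_{d+w_t}$;
   - solve (9) with $(y,K,a)=(y_t,K_t,\sqrt{cL})$ to accuracy $\zeta=N^{-12}\check J$, obtaining $\theta_t$;
   - for $j\in[p]$, set $z_{t,j}=(X_j^\top\theta_t)^2/L$ and $w_{t+1,j}=w_{t,j}\,e^{\eta(z_{t,j}-\tau)}$.

**Output:** $\bar w=\frac1T\sum_{t=1}^Tw_t$

---

A minimizer $\hat d$ of $J$ satisfies $\hat d\le J^\star\mathbf 1\le N^2d_0$. By (6), all the weights visited by the algorithm therefore obey

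$$d\ge d_0\ge N^{-2}J^\star\mathbf 1\qquad\text{and}\qquad V(d)\le N^2J^\star.\tag{12}$$

## 4. Theoretical Analysis

Assumption (11) is in force in Sections 4.1 and 4.2, and we write $\xi=4N^{-12}J^\star$.

### 4.1 One Stage

The next result says that a stage doubles the price at almost no cost. The important point is that the error is proportional to the *missing* weight, and not to $J^\star$.

**Proposition 5 (Doubling the Price)** *Let $d\ge d_0$, $L\ge1$ and $\alpha\in(0,1]$. Let $u$ be the completion of $d$ at price $L$. Then $\bar w=\mathrm{Stage}(d,L,\alpha)$ satisfies*

$$\mathbb E\big[V_{2L}(d+\bar w)+L|\bar w|\big]\le V_L(d)+\alpha L|u|+\xi.$$

**Proof** Let $\phi_t$ and $\mathcal C$ be the objective and the feasible set of (9) at step $t$.

*Comparison with the completion.* We have $\|\theta_t\|_{K_t}^2=\|\theta_t\|_{K_{d+u}}^2-L\langle u-w_t,z_t\rangle$. Hence

$$\phi_t(\theta_t)+\tau L|w_t|\le y_t^\top K_{d+u}^{-1}y_t+\tau L|u|+L\langle u-w_t,z_t-\tau\mathbf 1\rangle.\tag{13}$$

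Let $H_t=\sum_j\big(u_j\log(u_j/w_{t,j})-u_j+w_{t,j}\big)\ge0$. Since $z_{t,j}\le c$, we have $\eta(z_{t,j}-\tau)\le1$. The inequality $e^x\le1+x+x^2$ for $x\le1$ then gives

$$\langle u-w_t,z_t-\tau\mathbf 1\rangle\le\frac{H_t-H_{t+1}}\eta+\eta\sum_jw_{t,j}(z_{t,j}-\tau)^2.\tag{14}$$

*A test point from the full problem.* Let $\Theta_t$ attain the maximum defining $V_{2L}(d+w_t)$. It is independent of $g_t$. Set $\theta_t'=\Theta_tg_t$ if this vector lies in $\mathcal C$, and $\theta_t'=0$ otherwise. Put $z_{t,j}'=(X_j^\top\theta_t')^2/L$.

Both $\theta_t$ and $\theta_t'$ lie in $\mathcal C$, so $|z_{t,j}-z_{t,j}'|\le2\sqrt{c/L}\,|X_j^\top(\theta_t-\theta_t')|$. It follows that

$$\eta L\sum_jw_{t,j}(z_{t,j}-\tau)^2\le2\eta L\sum_jw_{t,j}(z_{t,j}'-\tau)^2+8\eta c\,\|\theta_t-\theta_t'\|_{K_t}^2.$$

As $8\eta c\le1/2$, the last term is absorbed by (10) applied at $\theta_t'$. Together with (13) and (14), this yields

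$$\begin{aligned}\phi_t(\theta_t')+\tau L|w_t|&-2\eta L\sum_jw_{t,j}(z_{t,j}'-\tau)^2\\&\le y_t^\top K_{d+u}^{-1}y_t+\tau L|u|+\frac L\eta(H_t-H_{t+1})+2N^{-12}J^\star.\end{aligned}\tag{15}$$

*Expectations.* Let $\mathbb E_t$ denote expectation given the past. We bound three terms of (15).

First, $\|X_j^\top\Theta_t\|^2\le2L$, so (7) gives $\mathbb E_t(z_{t,j}'-\tau)^2\le8\nu^2+\tau^2\le10\nu^2$. Since $20\nu^2\eta\le\tau-1$, the second and third terms on the left have total expectation at least $L|w_t|$.

Second, $\mathbb E_t\phi_t(\Theta_tg_t)=Q_{d+w_t}(\Theta_t)=V_{2L}(d+w_t)$. By (7), the event $\Theta_tg_t\notin\mathcal C$ has probability at most $2pe^{-c/(2\nu)}=2pN^{-32}$. Moreover $\phi_t(\Theta_tg_t)\le y_t^\top K_t^{-1}y_t$, whose second moment is at most $2\nu^2(N^2J^\star)^2$ by (7) and (12). The Cauchy–Schwarz inequality gives

$$\mathbb E_t\phi_t(\theta_t')\ge V_{2L}(d+w_t)-2\nu\sqrt p\,N^{-14}J^\star\ge V_{2L}(d+w_t)-N^{-12}J^\star.$$

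Third, $\mathbb E_t[y_t^\top K_{d+u}^{-1}y_t]+L|u|=V(d+u)+L|u|=V_L(d)$.

We average (15) over $t$, and use the convexity of $V_{2L}$ and $H_{T+1}\ge0$:

$$\mathbb E\big[V_{2L}(d+\bar w)+L|\bar w|\big]\le V_L(d)+\frac\alpha2L|u|+\frac{LH_1}{\eta T}+3N^{-12}J^\star.$$

Finally, $L|u|\le N^2J^\star$ by (12), so $u_j/w_{1,j}\le N^{16}$. Thus $LH_1\le16L|u|\log N+N^{-12}J^\star$. The result follows from $\eta T\ge32\log N/\alpha\ge1$. ∎

### 4.2 Chaining the Stages

A small clipped value does not imply a small ridge value, because a little missing weight can make $V$ very large. We now show that the missing weight becomes negligible.

**Proposition 6 (Guarantees of Algorithm 1)** *The output satisfies*

$$\mathbb E\,J(d_S)\le(1+\epsilon)J^\star\qquad\text{and}\qquad\mathbb E\,s(d_S)\le(1+\rho)^{S/2}+1/N.$$

**Proof** Let $\bar w_i=d_{i+1}-d_i$, and let $u_i$ be the completion of $d_i$ at price $L_i$. Put $\mu_i=L_i\,\mathbb E|u_i|$ and $e_i=\alpha_i\mu_i+\xi$. Since $L_{i+1}\le2L_i$, Proposition 5 gives

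$$\mathbb E\big[V_{L_{i+1}}(d_{i+1})+L_i|\bar w_i|-V_{L_i}(d_i)\big]\le e_i.\tag{16}$$

*The missing weight decays.* The vector $\bar w_i+u_{i+1}$ is a candidate in (8) for $V_{L_i}(d_i)$. Therefore

$$V_{L_i}(d_i)\le V_{L_{i+1}}(d_{i+1})+L_i|\bar w_i|-(L_{i+1}-L_i)|u_{i+1}|.$$

We have $L_{i+1}-L_i\ge\rho L_{i+1}/2$. With (16), this gives $\mu_{i+1}\le2e_i/\rho$, and so $e_{i+1}\le e_i/2+\xi$. Since $\mu_0\le V_1(d_0)\le J^\star$, we obtain

$$e_i\le2^{-i}\alpha_0J^\star+2\xi,\qquad\mu_S\le2^{-S}J^\star+4\xi/\rho\le N^{-8}J^\star.$$

Now sum (16) over $i$, using $L_i\ge1$ and $|d_0|\le\epsilon J^\star/4$:

$$\mathbb E\big[V_{L_S}(d_S)+|d_S|\big]\le V_1(d_0)+|d_0|+\sum_{i<S}e_i\le\big(1+\tfrac34\epsilon\big)J^\star+2S\xi.\tag{17}$$

*Removing the clipping.* Let $\Gamma=V(d_S)-V_{L_S}(d_S)$ and $t=N^2|u_S|/J^\star$. By (12), $d_S+u_S\le(1+t)d_S$. Then (6), (8) and (12) give

$$\Gamma\le V(d_S)-V(d_S+u_S)\le t\,V(d_S+u_S)\le N^4|u_S|.$$

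Hence $\mathbb E\Gamma\le N^{-4}J^\star$. Adding this to (17) proves the first claim, because $8SN^{-12}+N^{-4}\le1/N\le\epsilon/4$.

*Dual feasibility.* Let $\Theta'=\Theta(d_S+u_S)$. By Lemma 4, $\|X_j^\top\Theta'\|^2\le L_S$ for all $j$. By (3), $\|\Theta'-\Theta(d_S)\|_{K_{d_S}}^2=\Gamma$. Every coordinate of $d_S$ is at least $N^{-2}J^\star$, so

$$s(d_S)\le\sqrt{L_S}+N\sqrt{\Gamma/J^\star}.$$

Jensen's inequality gives the second claim. ∎

### 4.3 Finding the Scale

For a mixture $y$, let $J_y=\min_{d\ge0}\big(y^\top K_d^{-1}y+|d|\big)$. By (5), this is $2/\lambda$ times the value of the ordinary Lasso with response $y$.

**Lemma 7 (Crude Estimate)** *Let $k_0=\lceil32\nu^2\rceil$. Let $\check J$ be the largest value of $J_y/(50k_0)$ over $k_0$ independent mixtures. With probability at least $0.96$,*

$$J^\star/(400pk_0)\le\check J\le J^\star.$$

**Proof** Choosing $d=\hat d$ shows that $\mathbb EJ_y\le J^\star$. By Markov's inequality, the upper bound fails with probability at most $1/50$.

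Let $\bar d=J^\star\mathbf 1$. Every $d$ satisfies $|d|\ge J^\star$ or $d\le\bar d$, so $J_y\ge\min(J^\star,y^\top K_{\bar d}^{-1}y)$. By (6) and $J(\bar d/2p)\ge J^\star$,

$$V(\bar d)\ge\frac{V(\bar d/2p)}{2p}\ge\frac{J^\star}{4p}.$$

The Paley–Zygmund inequality and (7) give $\mathbb P\big(J_y\ge J^\star/(8p)\big)\ge1/(8\nu^2)$. The lower bound therefore fails with probability at most $e^{-4}<1/50$. ∎

### 4.4 Duality Gap and Safe Screening

**Lemma 8 (Gap of the Rescaled Residual)** *Let $d\ge0$ and $\sigma=J(d)/J^\star-1$. Then*

$$\mathrm{Gap}_\lambda\big(B(d),\Theta(d)/s(d)\big)\le\big(s(d)-1+3\sigma+2\sqrt\sigma\big)P^\star.$$

**Proof** Write $\Theta=\Theta(d)$ and $s=s(d)$. Since $\hat\Theta\in\Delta_X$, we have $Q_d(\hat\Theta)\ge J^\star-|d|$. By (3), $\|\hat\Theta-\Theta\|_{K_d}^2\le\sigma J^\star$.

The concave function $Q_0$ has gradient $2(K_d-\lambda I)\Theta$ at $\Theta$, and $0\preceq K_d-\lambda I\preceq K_d$. Hence

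$$Q_0(\Theta)\ge Q_0(\hat\Theta)-2\|\Theta\|_{K_d}\|\hat\Theta-\Theta\|_{K_d}\ge\big(1-2\sqrt{\sigma(1+\sigma)}\big)J^\star.$$

Concavity also gives $Q_0(\Theta/s)\ge Q_0(\Theta)/s$. Using $2-s\le1/s\le1$, we get $D_\lambda(\Theta/s)\ge(2-s-2\sigma-2\sqrt\sigma)P^\star$. Finally, $P_\lambda(B(d))\le(1+\sigma)P^\star$ by (5). ∎

**Proof of Theorem 3** Compute $\check J$ by Lemma 7 and condition on its success. Run Algorithm 1 on new mixtures, with an accuracy $\epsilon'$ chosen below and $N=400pk_0/\epsilon'$. A stage with parameter $\alpha$ uses $O(\alpha^{-2}\log N+\alpha^{-1}\log^2N)$ mixtures.

For (a), take $\epsilon'=\epsilon/20$ and $\rho=1$, so that (11) holds. The first stage uses $O(\epsilon^{-2}\Lambda+\epsilon^{-1}\Lambda^2)$ mixtures, and the others use $O(\Lambda^3)$ in total. Since $2\epsilon^{-1}\Lambda^2\le\epsilon^{-2}\Lambda+\Lambda^3$, the count is as stated. By Proposition 6 and Markov's inequality, $J(d_S)-J^\star$ exceeds $\epsilon J^\star$ with probability at most $1/20$.

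For (b), take $\delta=\epsilon/120$, $\epsilon'=\delta^2$ and $\rho=\delta/S$, so that (11) holds again. The first stage uses $O(\epsilon^{-4}\Lambda+\epsilon^{-2}\Lambda^3)$ mixtures, and the others use $O(\epsilon^{-2}\Lambda^4)$ in total. Proposition 6 gives

$$\mathbb E\sigma\le\delta^2\qquad\text{and}\qquad\mathbb Es(d_S)\le e^{\delta/2}+1/N\le1+\delta.$$

By Lemma 8, the expected gap is at most $6\delta P^\star=\epsilon P^\star/20$, and we conclude with Markov's inequality. In both cases the total failure probability is at most $0.09$. ∎

**Corollary 9 (Screening After One Ridge Regression)** *Apply Proposition 1 to the pair of Theorem 3(b). The resulting rule is safe for Problem (1) for every outcome of the mixtures. With probability at least $9/10$, it discards every feature $j$ such that*

$$1-\|X_j^\top\hat\Theta\|>2\|X_j\|\sqrt{2\epsilon P^\star}/\lambda.$$

**Proof** The point $\Theta=\Theta(d)/s(d)$ always lies in $\Delta_X$, so the rule is safe. The test statistic satisfies $\|X_j^\top\Theta\|+r\|X_j\|\le\|X_j^\top\hat\Theta\|+2r\|X_j\|$, and Theorem 3(b) bounds $r$. ∎

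## 5. Limits of Task Reduction

### 5.1 A Matching Lower Bound

Theorem 3 produces an estimator of the form $WY$, where the matrix $W=\mathrm{diag}(d)X^\top K_d^{-1}$ is computed from the mixtures. The following bound allows any matrix $W$, any choice of mixtures and unlimited computation.

**Theorem 10 (Necessary Number of Mixtures)** *There are absolute constants $c_0,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $p\ge\epsilon^{-4}$. There exist $q$ and a design with $p$ unit columns with this property, at $\lambda=1/2$. Suppose that a randomized algorithm accesses $Y$ through $k$ products $Yg$, with adaptively chosen $g$. Suppose that, for every $Y$, it returns with probability at least $2/3$ a matrix $W$ with $P_\lambda(WY)\le(1+\epsilon)P^\star$. Then*

$$k\ge c_0\,\epsilon^{-2}\log p.$$

**Proof** *The instances.* Let $r=\lfloor1/(1800\epsilon)\rfloor$, $b=\lfloor\sqrt p/r\rfloor$, $m=rb$ and $n=2m$. Then $b\ge\max(900,p^{1/4})$. Denote the canonical basis of $\mathbb R^n$ by $(e_i)$. The features are the $m^2$ vectors $(e_i+e_{m+j})/\sqrt2$ for $i,j\in[m]$, padded with duplicates to reach $p$.

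Let $\mathcal F$ be the set of $m\times m$ matrices made of $r\times r$ blocks, each a $b\times b$ permutation matrix. Each $A\in\mathcal F$ has $M=mr$ ones, and $|\mathcal F|=(b!)^{r^2}\ge(b/e)^M$. The weights $d=A/r$ give the matrix

$$K_A=I+\frac1{2r}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},$$

whose spectrum lies in $[1/2,3/2]$. Let $J_A$ be the function $J$ for responses with $YY^\top=K_A^2$. Since $\operatorname{tr}K_d=m+|d|$ and $\operatorname{tr}K_A=2m$,

$$J_A(d)=3m+\operatorname{tr}\big((K_d-K_A)K_d^{-1}(K_d-K_A)\big).\tag{18}$$

Thus $\min J_A=3m$. Call $d$ *good for* $A$ if $J_A(d)\le(1+25\epsilon)3m$. In that case the trace in (18) is at most $m/(24r)$.

*A weight vector is good for few instances.* Let $\bar K$ be $K_d$ with its eigenvalues above 3 replaced by 1. A unit eigenvector $v$ of $K_d$ with eigenvalue $\kappa$ contributes $\|(\kappa I-K_A)v\|^2/\kappa$ to the trace in (18). If $\kappa\le3$, this is at least $\|(\bar K-K_A)v\|^2/3$. If $\kappa>3$, it is at least $3/4$, whereas $\|(\bar K-K_A)v\|^2\le1/4$.

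So if $d$ is good for $A$, then $\|\bar K-K_A\|^2\le m/(8r)$. If it is also good for $A'$, then

$$\|A-A'\|^2=2r^2\|K_A-K_{A'}\|^2\le M.$$

A member of $\mathcal F$ is specified by $M$ choices among $b$ positions, and $A$ and $A'$ differ in at most $M/2$ of them. Hence $d$ is good for at most $2^Mb^{M/2}$ members. This is a fraction at most $(2e/\sqrt b)^M\le b^{-M/4}$ of $\mathcal F$.

*The algorithm yields good weights.* Draw $A$ uniformly from $\mathcal F$. Let $Y=K_AZ$, where $Z\in\mathbb R^{n\times q}$ has independent $\mathcal N(0,1/q)$ entries.

After running the algorithm, query $YG$, where $G$ has $k'=2+\lceil1/\epsilon\rceil$ columns with independent $\mathcal N(0,1/k')$ entries. Put $B=WY$ and $d_j=\|(WYG)_{j,:}\|$. Then $d_j=\chi_j\|B_{j,:}\|$, where $k'\chi_j^2$ is chi-squared with $k'$ degrees of freedom. We have

$$\mathbb E[\chi_j+1/\chi_j]\le1+\sqrt{k'/(k'-2)}\le2+\epsilon.$$

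When the algorithm succeeds, (4) therefore gives $\mathbb E_GJ(d)\le(1+2\epsilon)J^\star$. Then $J(d)\le(1+24\epsilon)J^\star$ with probability at least $11/12$.

Now $V(d)=\operatorname{tr}(K_AK_d^{-1}K_AZZ^\top)$, and $ZZ^\top\to I$ in probability as $q\to\infty$. For $q$ large, with probability at least $11/12$, every $d$ with $J(d)\le(1+24\epsilon)J^\star$ is good for $A$. Altogether, $k+k'$ queries produce good weights with probability at least $1/2$.

*The queries carry little information.* By Gram–Schmidt orthogonalization, we may assume that the queries are orthonormal. Given $A$ and the past answers, $Z$ is still Gaussian with its original law on the orthogonal complement of the past queries. So given $A$, the answers multiplied by $\sqrt q$ are independent $\mathcal N(0,K_A^2)$ vectors. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\mathrm{KL}\big(\mathcal N(0,K_A^2)\,\|\,\mathcal N(0,I)\big)\le\tfrac32\|K_A-I\|^2=\frac{3M}{4r^2}.$$

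Fano's inequality states that if every output is acceptable for at most a fraction $\pi$ of the instances, the success probability is at most $(\mathcal I+\log2)/\log(1/\pi)$. Here $\mathcal I$ is the mutual information between instance and data, which is at most $k+k'$ times the divergence bound above. Therefore

$$\frac12\le\frac{3(k+k')M/(4r^2)+\log2}{(M/4)\log b}.$$

This gives $k+k'\ge r^2\log(b)/12\ge r^2\log(p)/48$. Since $k'=O(1/\epsilon)$, the claim follows for $\epsilon_0$ small enough. ∎

### 5.2 Solving the Projected Problem

The natural alternative to Algorithm 1 is to draw $G\in\mathbb R^{q\times k}$ with independent $\mathcal N(0,1/k)$ entries and solve (1) with $YG$ in place of $Y$. We call this the *projected problem*, and denote its value by $\tilde P^\star$.

**Proposition 11 (The Value Is Preserved)** *There is an absolute constant $C$ such that, for $\epsilon,\delta\in(0,1/2)$ and $k\ge C\epsilon^{-2}\log(p/\delta)$, with probability at least $1-\delta$,*

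$$(1-2\epsilon)P^\star\le\tilde P^\star\le(1+\epsilon)P^\star.$$

**Proof** For a fixed matrix $M$, the standard tail bound for weighted chi-squared variables gives $\big|\|MG\|^2-\|M\|^2\big|\le\epsilon\|M\|^2$ with probability $1-2e^{-\Omega(k\epsilon^2)}$. Apply it to $\hat\Theta$ and to the $p$ rows $X_j^\top\hat\Theta$.

By Lemma 4, $YG=K_{\hat d}\hat\Theta G$. So the projected versions of $J(\hat d)$ and $Q_0(\hat\Theta)$ are

$$\lambda\|\hat\Theta G\|^2+\sum_j\hat d_j\big(\|X_j^\top\hat\Theta G\|^2+1\big)\qquad\text{and}\qquad\lambda\|\hat\Theta G\|^2+2\sum_j\hat d_j\|X_j^\top\hat\Theta G\|^2.$$

The first is at most $(1+\epsilon)J^\star$, which gives the upper bound. The second is at least $(1-\epsilon)J^\star$. The point $\hat\Theta G/\sqrt{1+\epsilon}$ is dual feasible, and by concavity this rescaling loses at most a factor $\sqrt{1+\epsilon}$. ∎

For $k$-means and $k$-median clustering, random projection preserves good solutions as well as the value (Makarychev et al., 2019). This is false here, even if the coefficients are refitted freely on the selected features.

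**Theorem 12 (The Selected Features Are Not Preserved)** *For all integers $k,R\ge1$, there are a design with $p=O(Rk^2)$ unit columns, a matrix $Y$ and $\lambda>0$ such that the following holds with probability at least $9/10$. Every $B$ whose non-zero rows lie in the equicorrelation set of the projected problem satisfies $P_\lambda(B)\ge RP^\star$.*

**Proof** Let $m=10^6k$, $n=q=m+1$, $h=1/(4Rn)$, $\lambda=h/n$ and $Y=I$. Index the observations by $0,\dots,m$. The features are

$$X_{i,v}=\frac{e_i+ve_0}{\sqrt{1+v^2}},\qquad i\in[m],\quad v\in h\mathbb Z\cap[-1,1].$$

Since $e_i=X_{i,0}$ and $e_0=(X_{1,1}-X_{1,-1})/\sqrt2$, we have $P^\star\le\lambda(m+\sqrt2)\le2n\lambda$.

*A property of the projection.* Let $G_0,\dots,G_m$ be the rows of $G$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

$$\mathbb E\sup_{\|u\|=1}\Big|\sum_{i=1}^m|\langle G_i,u\rangle|-m\sqrt{2/(\pi k)}\Big|\le4\sqrt m.$$

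Apply Markov's inequality three times. With probability at least $9/10$, this supremum is at most $120\sqrt m$, $\sum_{i\ge1}\|G_i\|\le30m$ and $\|G_0\|\le30$. For every unit vector $u$, we then have $\sum_{i\ge1}|\langle G_i,u\rangle|\ge m/(2\sqrt k)$. By the Cauchy–Schwarz inequality,

$$\sum_{i=1}^m\frac{\langle G_i,u\rangle^2}{\|G_i\|}\ge\frac m{120k}>8000.\tag{19}$$

*The projected dual solution.* Let $\Theta_0,\dots,\Theta_m$ be the rows of this solution $\Theta$. We claim that $\|\Theta_0\|<1$. Suppose not, and set $u=\Theta_0/\|\Theta_0\|$. The constraints at $v=\pm1$ give

$$\|\Theta_i\|^2+2|\langle\Theta_i,\Theta_0\rangle|+\|\Theta_0\|^2\le2.$$

Hence $\|\Theta_0\|\le\sqrt2$ and $\|\Theta_i\|^2+2|\langle\Theta_i,u\rangle|\le1$. The latter implies $\|\Theta_i\|^2+4\langle\Theta_i,u\rangle^2\le1$. Maximizing over this ellipsoid,

$$\langle\Theta_i,G_i\rangle\le\Big(\|G_i\|^2-\tfrac45\langle G_i,u\rangle^2\Big)^{1/2}\le\|G_i\|-\frac25\,\frac{\langle G_i,u\rangle^2}{\|G_i\|}.$$

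By (19), the projected dual value divided by $\lambda$ is at most $\sum_{i\ge1}\|G_i\|-3200+30\sqrt2$. But the feasible point with rows $0,G_1/\|G_1\|,\dots,G_m/\|G_m\|$ achieves at least $\sum_{i\ge1}\|G_i\|-1/2$. This contradiction proves the claim.

*The selected features miss a direction.* By the claim, $v\mapsto\|\Theta_i+v\Theta_0\|^2-1-v^2$ is strictly concave. It is non-positive on the grid, so it vanishes on at most two grid points, which must be adjacent. Choose $v_i\in[-1,1]$ within distance $h$ of these points, and let

$$\theta=e_0-\sum_{i=1}^mv_ie_i.$$

Every feature in the projected equicorrelation set satisfies $|X_{i,v}^\top\theta|\le h$. So $\theta e_0^\top/h$ is dual feasible for the full problem restricted to these features. Weak duality and $\|\theta\|^2\le n$ give

$$P_\lambda(B)\ge\lambda\Big(\frac1h-\frac{\lambda n}{2h^2}\Big)=2Rn\lambda\ge RP^\star.\qquad∎$$

In particular, a rule that is safe for the projected problem may discard features that the full problem cannot do without.

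### 5.3 Other Strategies and Related Ideas

**Spectral approximation.** With $k=O(\operatorname{rank}(Y)/\epsilon^2)$, the matrix $YGG^\top Y^\top$ approximates $YY^\top$ spectrally, so the projected problem does give good weights. In Theorem 12 the rank is $O(k)$, so this linear dependence on the rank is unavoidable for that method. Arguments in the spirit of Proposition 11, which transport a dual certificate through a random map, are also used when constraints are projected (Vu et al., 2018; Dey and Xu, 2026).

**A new projection at each iteration.** One can run a reweighted least squares method and estimate each gradient from fresh mixtures. Cohen et al. (2019) do this for D-optimal design, where logarithmically many iterations suffice. For sums of norms, the iteration bounds that hold regardless of conditioning grow like the cube root of the dimension (Chin et al., 2013; Ene and Vladu, 2019), and so would the number of mixtures.

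These methods control large gradients by modifying the offending weights, an idea going back to Christiano et al. (2011). In Algorithm 2, the Lasso makes all such modifications at once. Our outer loop is analogous to the residual recursion of Sherman (2017), although the missing weight is never observed.

**Stochastic mirror descent.** Learning a regularizer from the dual solutions of successive tasks was studied by Denevi et al. (2019); see also Maurer (2009). Such bounds are additive, and depend polynomially on the norms of the data and on the regularization. The bounds of Theorem 3 are relative and involve neither.

## 6. Consequences for Related Estimators

### 6.1 Learning from a Population of Tasks

Suppose that tasks with a common design are drawn independently from a population. The population version of the multi-task Lasso is

$$J(d)=\mathbb E\Big[\min_\beta\ \frac1\lambda\|y-X\beta\|^2+\sum_j\frac{\beta_j^2}{d_j}\Big]+|d|.$$

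It measures the regularized loss of the weights $d$ on a new task.

**Corollary 13 (Number of Training Tasks)** *Assume that $\mathbb E\exp\big((v^\top y)^2/\nu\big)\le2$ whenever $\mathbb E(v^\top y)^2=1$, and that $0<\mathbb E\|y\|^2<\infty$. Then $O(\epsilon^{-2}\Lambda+\Lambda^3)$ tasks suffice to find $d$ with $J(d)\le(1+\epsilon)\min J$, with probability at least $9/10$.*

**Proof** Write $\mathbb E\,yy^\top=YY^\top$, with $Y$ of full column rank, and let $g=Y^+y$. Then $y=Yg$ almost surely, and this is a $\nu$-regular mixture. By (4), $J$ coincides with the function of Section 2. The algorithm never uses $g$, so Theorem 3(a) applies. ∎

The empirical risk minimizer for this problem is the multi-task Lasso on the $k$ observed responses, scaled by $1/\sqrt k$. By Theorem 12, it can require $\Omega(\sqrt p)$ tasks, even for standard Gaussian responses. Separations between empirical risk minimization and online methods are known for specially constructed convex losses (Shalev-Shwartz et al., 2009; Feldman, 2016). Here one occurs for a standard estimator.

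### 6.2 Multi-task Group Lasso and Multiple Kernels

Let each $X_j$ be a block of columns, and penalize the Frobenius norms of the corresponding blocks of $B$. Then $K_d=\lambda I+\sum_jd_jX_jX_j^\top$ is a combination of $p$ arbitrary kernel matrices.

The proofs of Sections 3 and 4 apply unchanged when $|X_j^\top\theta|$ is read as a Euclidean norm, because (7) covers all positive semi-definite forms. Problem (9) becomes a single-task Group Lasso. Theorem 3 thus holds with $p$ equal to the number of groups, whatever their sizes.

### 6.3 Bayesian A-optimal Design

Read $X_j$ as a candidate experiment, $d_j$ as the effort spent on it, and $\lambda I$ as a prior precision. Then $V(d)$ is the total posterior variance of the $q$ linear functionals given by the columns of $Y$, and $J(d)$ adds the cost of the experiments. Theorem 3 computes a near-optimal design from polylogarithmically many random probe vectors. Theorem 12 shows that minimizing a trace estimator with a fixed set of that many Gaussian probes can fail by a factor polynomial in $p$.

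## 7. Conclusion

We have shown that the multi-task Lasso reduces to polylogarithmically many ordinary Lasso problems, with no condition on the design, the responses or the regularization parameter. The number of mixtures is optimal up to a constant when $p^{-1/4}\le\epsilon\le1/\log p$, and it is exponentially smaller than what the projected multi-task Lasso can require.

These results are theoretical. The constants are large, and we have not tested the algorithm numerically. We also do not know whether the term $\Lambda^3$ in Theorem 3(a), or the exponent 4 in Theorem 3(b), is necessary.

## References

A. Alexanderian, N. Petra, G. Stadler, and O. Ghattas. A-optimal design of experiments for infinite-dimensional Bayesian linear inverse problems with regularized $\ell_0$-sparsification. *SIAM J. Sci. Comput.*, 2014.

A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.

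F. Bach, R. Jenatton, J. Mairal, and G. Obozinski. Optimization with sparsity-inducing penalties. *Found. Trends Mach. Learn.*, 2012.

H. H. Chin, A. Madry, G. L. Miller, and R. Peng. Runtime guarantees for regression problems. *ITCS*, 2013.

P. Christiano, J. Kelner, A. Madry, D. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019.

G. Denevi, D. Stamos, C. Ciliberto, and M. Pontil. Online-within-online meta-learning. *NeurIPS*, 2019.

S. S. Dey and J. Xu. Random projection with linear equalities and inequalities. arXiv:2610.09324, 2026.

A. Ene and A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *ICML*, 2019.

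V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.

E. Haber, L. Horesh, and L. Tenorio. Numerical methods for experimental design of large-scale linear ill-posed inverse problems. *Inverse Problems*, 2008.

J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.*, 1997.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering. *STOC*, 2019.

D. Malioutov, M. Çetin, and A. S. Willsky. A sparse signal reconstruction perspective for source localization with sensor arrays. *IEEE Trans. Signal Process.*, 2005.

A. Maurer. Transfer bounds for linear feature learning. *Machine Learning*, 2009.

M. Mishali and Y. C. Eldar. Reduce and boost: recovering arbitrary sets of jointly sparse vectors. *IEEE Trans. Signal Process.*, 2008.

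E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap Safe screening rules for sparsity enforcing penalties. *J. Mach. Learn. Res.*, 18(128):1–33, 2017.

G. Obozinski, B. Taskar, and M. I. Jordan. Joint covariate selection and joint subspace selection for multiple classification problems. *Statistics and Computing*, 2010.

G. Sagnol and E. Pauwels. An unexpected connection between Bayes A-optimal designs and the group lasso. *Statistical Papers*, 2019.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

J. Sherman. Generalized preconditioning and undirected minimum-cost flow. *SODA*, 2017.

A. Shibagaki, M. Karasuyama, K. Hatano, and I. Takeuchi. Simultaneous saf screening of features and samples in doubly sparse modeling. *ICML*, 2016.

K. Vu, P.-L. Poirion, and L. Liberti. Random projections for linear programming. *Math. Oper. Res.*, 2018.
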